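# DOA ESTIMATION WITH LARGE UNCALIBRATED ARRAYS: SHARP THRESHOLD AND OPTIMAL ASYMPTOTIC VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers DoA estimation with a uniform linear array of $M$ uncalibrated sensors and $N$ snapshots, when $M/N\to c$. The sources are fixed in number, widely spaced and asymptotically uncorrelated, with distinct SNRs $\lambda_1>\dots>\lambda_K$. The noise is white and Gaussian with known variance. For sensors with unit gains and arbitrary unknown phases, we prove that the spacings between the sources can be consistently estimated if $\sum_k\lambda_k^2>c$, and that they cannot if $\sum_k\lambda_k^2<c$. Estimation may thus be possible although no sample eigenvalue leaves the noise bulk. Above the threshold, we determine the exact local asymptotic minimax error for almost every set of angles. We do the same for a class of random gain and phase errors of known law and non-vanishing size. In both cases, polynomial time estimators come arbitrarily close to this error.

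Index Terms— DoA, Self-calibration, Random matrices, Spiked model, Asymptotic efficiency

## 1. INTRODUCTION

Random matrix theory gives a precise description of subspace DoA (Direction Of Arrival) estimation when the numbers $M$ of sensors and $N$ of snapshots are comparable. Following [1], Vallet et al. [2] introduced the spike MUSIC estimator for a fixed number $K$ of deterministic sources. Its errors are Gaussian and of order $M^{-3/2}$ under the separation condition $\lambda_K^2>c$, where $\lambda_K$ is the smallest SNR and $c=\lim M/N$ [2, 3]. Closely spaced sources and ESPRIT were treated later in [4, 5]. All these works assume that the steering vectors are known exactly. A large array, however, has $M$ complex gains to calibrate, and in this regime the data determine neither these gains nor the source waveforms consistently.

Joint calibration and DoA estimation goes back to [6, 7], and its Cramér–Rao bound was computed in [8]. The available optimality results concern a fixed array with $N\to\infty$, either with small random errors [9] or with Gaussian signals [10]. Finite sample upper bounds are given in [11]. To our knowledge, when $M$ and $N$ are comparable, neither the SNR that self-calibration requires nor the accuracy that it allows was known.

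We answer both questions for widely spaced, asymptotically uncorrelated sources of distinct powers in white Gaussian noise. With unit gains and arbitrary phases, the threshold is $\sum_k\lambda_k^2=c$. Above it, and for almost every set of angles, the optimal error on the spacings is that of a calibrated array whose SNRs are multiplied by an explicit factor $q$. A similar formula holds for a class of i.i.d. gain and phase errors of known law, which contains all phase errors bounded by $35^\circ$.

Our tools come from low rank matrix estimation [12–14], which describes the error on the high dimensional factors to leading order. That is too coarse here, since an angular shift of order $M^{-3/2}$ changes the log-likelihood by $O(1)$ only. The main new step is to compare the array with experiments in which sensors are exchangeable, which reduces the Fisher information to that of a single sensor. Section 2 presents the model and Section 3 the tools. Section 4 contains the threshold (Theorem 3), the lower bound (Theorem 4) and the estimator (Theorem 5). Section 5 compares them with spike MUSIC.

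## 2. MODEL AND PROBLEM STATEMENT

The sources have distinct spatial frequencies $\theta_1,\dots,\theta_K\in(-\pi,\pi)$, which we call angles. Let $D(\omega)=\mathrm{diag}(e^{\mathrm im\omega})_{m=1}^M$, $a(\omega)=M^{-1/2}D(\omega)\mathbf 1$ and $A=[a(\theta_1),\dots,a(\theta_K)]$. Sensor $m$ multiplies the signal by an unknown number $g_m$. We write $\mathbf g=(g_m)$ and $G=\mathrm{diag}(\mathbf g)$. After normalization, the observation is
$$\Sigma=B+W,\qquad B=N^{-1/2}GAS,\tag{1}$$
where $W$ has i.i.d. $\mathcal{CN}(0,1/N)$ entries. The matrix $S$, with rows $s_k^H$, is an unknown element of
$$\mathcal S_N=\{S:\|N^{-1}SS^H-\Lambda\|\le\epsilon_N\},\qquad \Lambda=\mathrm{diag}(\lambda),\quad\lambda_1>\dots>\lambda_K>0,$$
where $\epsilon_N\to0$ and $\sqrt N\epsilon_N\to\infty$. We let $M/N\to c\in(0,\infty)$ with $K$ fixed. Our estimators use $K$ and $c$ but not $\lambda$. The lower bounds allow $\lambda$ to be known.

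Let $\nu$ be a compactly supported law on $\mathbb C$, and let $g\sim\nu$ satisfy $\mathbb E|g|^2=1$. For $x=\gamma g+\sqrt\gamma z$, with an independent $z\sim\mathcal{CN}(0,1)$, put
$$\hat g_\gamma(x)=\mathbb E[g\mid x],\qquad F(\gamma)=\mathbb E|\hat g_\gamma(x)|^2,\qquad j(\gamma)=4\,\mathbb E\big(\mathrm{Im}\,x\overline{\hat g_\gamma(x)}\big)^2 .$$
The derivatives of $\hat g_\gamma$ are posterior cumulants, so they are bounded. We consider two cases.

**(U) Unknown phases.** Here $K\ge2$, and the $g_m$ are arbitrary numbers of modulus one. A common shift of the angles can be absorbed in $G$, so we normalize $\theta_1=0$. The *free angles* are the spacings $\theta_2,\dots,\theta_K$, and $\nu$ denotes the uniform law on the unit circle.

**(R) Random errors.** The $g_m$ are i.i.d. with a known law $\nu$ such that $\mathbb Eg\ne0$ and $F(\gamma)/\gamma$ is nonincreasing. All $K$ angles are free. Lemma 3 gives a simple sufficient condition on $\nu$.

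The problem is to estimate the free angles. Limits are proved along arbitrary sequences of deterministic parameters, so they are uniform in $S\in\mathcal S_N$ and, in case (U), in $G$. The symbol $o_\eta(1)$ denotes a quantity which vanishes with $\eta$, uniformly in $N$, and similarly for other auxiliary parameters. We write $e(\phi)=(e^{\mathrm i\phi_k})_{k\le K}$, use $\odot$ for the entrywise product, and set
$$\tau_m=\frac mM-\frac{M+1}{2M},\qquad\text{so that}\qquad \frac1M\sum_m\tau_m^2\to\frac1{12}.$$

## 3. SPIKED MODELS AND MESSAGE PASSING

We shall need subarrays, so we allow a general *design* of phases $\phi_m\in(\mathbb R/2\pi\mathbb Z)^K$, with
$$D_k=\mathrm{diag}(e^{\mathrm i\phi_{mk}})_m,\qquad B=(MN)^{-1/2}\sum_kD_k\mathbf g s_k^H .$$
Model (1) corresponds to $\phi_m=m\theta$. All designs are assumed to satisfy $M^{-1}\mathrm{tr}\,D_k^HD_l\to\delta_{kl}$. A design is *equidistributed* if the empirical law of its free coordinates tends to the uniform law.

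The first result combines the spectral inclusion theorem of [15] with Lehner's formula [16].

**Theorem 1 ([15, 16]).** *Let $X$ be an $n\times n$ Hermitian Gaussian matrix and $\mathcal R(P)=\mathbb E[(X-\mathbb EX)P(X-\mathbb EX)]$. Let $\varsigma^2=\|\mathcal R(I)\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. For deterministic $P\succ0$ and $t\ge0$, with probability at least $1-e^{-t^2}$,*
$$\lambda_{\max}(X)\le\lambda_{\max}\big(\mathbb EX+P^{-1}+\mathcal R(P)\big)+C\big(\sqrt{v\varsigma}(\log n)^{3/4}+vt\big),$$
*where $C$ is universal.*

For $\beta\in[0,\infty)^K$, define
$$w_l=\frac{\beta_l}{1+c\beta_l},\qquad\beta_l(\mu)=\frac{w_l}{\mu-cw_l},\qquad x(\mu)=\mu\Big(1+\sum_l\beta_l(\mu)\Big).\tag{2}$$
Then $\beta(1)=\beta$ and $x'(\mu)=1-c\|\beta(\mu)\|^2$.

**Lemma 1.** *Let $\beta$ converge, with $\lim c\|\beta\|^2<1$. Let $C_1,\dots,C_K$ be deterministic matrices of bounded rank and norm, with $\limsup\|\sum_l\beta_lC_lC_l^H\|<1$. Let $Z$ be the $M\times KN$ matrix with blocks $\sqrt{w_l}(C_l+D_l^HW)$. Then there is $\epsilon>0$ such that, for large $N$,*
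$$\mathbb P\Big(\|Z\|^2>1+\sum_l\beta_l-\epsilon\Big)\le e^{-\sqrt N}.$$

*Proof.* Fix $\mu<1$ so close to $1$ that $\limsup\|\sum_l\beta_l(\mu)C_lC_l^H\|<1$ and $x(\mu)\le x(1)-2\epsilon$ for some $\epsilon>0$. Let $\Delta$ be block diagonal with blocks $(1-cw_l/\mu)I_N$, and set
$$X=\begin{bmatrix}-x(\mu)I&Z\\Z^H&-I\end{bmatrix},\qquad P^{-1}=\begin{bmatrix}\mu I&-\mathbb EZ\\-\mathbb EZ^H&\Delta\end{bmatrix}.$$
The Schur complement of $\Delta$ is $\mu(I-\sum_l\beta_l(\mu)C_lC_l^H)$. Hence $P$ is positive and bounded, and it differs from $\mathrm{diag}(\mu^{-1}I,\Delta^{-1})$ by a matrix of bounded rank.

For deterministic $T$ we have $\mathbb E[WTW^H]=N^{-1}\mathrm{tr}(T)I$, $\mathbb E[W^HTW]=N^{-1}\mathrm{tr}(T)I$ and $\mathbb E[WTW]=0$. Therefore
$$\mathcal R(P)=\mathrm{diag}\big((x(\mu)-\mu)I,\ I-\Delta\big)+o(1),$$
and $\mathbb EX+P^{-1}+\mathcal R(P)=o(1)$ in norm. Since $v^2=O(1/N)$ and $\varsigma=O(1)$, Theorem 1 with $t=N^{1/4}$ gives $X\preceq o(1)I$. This implies $\|Z\|^2\le x(\mu)+o(1)$. □

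For trial angles $\vartheta$, the relevant low rank matrix will be
$$Q(\vartheta,\beta)=\sum_{k,l}\lambda_k\beta_l\,a(\theta_k-\vartheta_l)a(\theta_k-\vartheta_l)^H .$$

**Lemma 2.** *Let $\theta$ and $\vartheta$, possibly depending on $N$, each have coordinates at mutual distances at least $M^{-1/2}$ on the circle. Let $\beta_1\ge\dots\ge\beta_K\ge0$ with $\beta\to\beta^\infty$. Then $\limsup\|Q(\vartheta,\beta)\|\le\|\lambda\|\|\beta^\infty\|$. If $\|Q(\vartheta,\beta)\|\to\|\lambda\|\|\beta^\infty\|>0$ and $\vartheta_1=\theta_1$, then $\beta^\infty$ is proportional to $\lambda$ and $\vartheta-\theta=o(1/M)$ modulo $2\pi$.*

*Proof.* Along a subsequence, group the pairs $(k,l)$ whose points $\theta_k-\vartheta_l$ remain within $O(1/M)$ of each other. Vectors from different groups are asymptotically orthogonal, so the limiting norm is the largest norm of a group. Each $k$ and each $l$ occurs at most once in a group. The trace $\sum\lambda_k\beta_l$ of the group is thus at most $\|\lambda\|\|\beta\|$.

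Equality in the limit forces a complete matching with $\beta^\infty_{l(k)}$ proportional to $\lambda_k$. The orderings then give $l(k)=k$. It also forces the norm of the group to equal its trace. The vectors $a(\theta_k-\vartheta_k)$ are then asymptotically collinear with $a(0)$, which is the last claim. □

We next recall three facts from [17, 18]. For an observation $\sqrt\rho\,U+Z$ in standard complex Gaussian noise, possibly accompanied by other Gaussian observations, the mutual information $I$ and the minimum mean square error on $U$ satisfy
$$\partial_\rho I=\mathrm{mmse}(U),\qquad\partial_\rho\,\mathrm{mmse}(U)=-2\,\mathbb E\|\mathrm{Cov}(U\mid\text{data})\|_F^2 .\tag{3}$$
Here $\mathrm{Cov}$ is the covariance of the real and imaginary parts. Integrating the gradient formula of [17] along a segment gives
$$|I(U;U+Z)-I(U';U'+Z)|\le2\|U-U'\|_{L^2}\max(\|U\|_{L^2},\|U'\|_{L^2}).\tag{4}$$

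Put $p_k(x)=\lambda_k^2x/(1+\lambda_kx)$. The equation which governs our results is
$$q=F\Big(c^{-1}\sum_kp_k(q)\Big).\tag{5}$$

**Lemma 3.** *(a) The ratio $F(\gamma)/\gamma$ is nonincreasing if $\nu$ is uniform on the circle, or if $\nu$ is carried by a disc of radius $|\mathbb Eg|/\sqrt2$.*

*(b) In case (R), and in case (U) with $\|\lambda\|^2>c$, equation (5) has a unique positive solution $q$. It attracts the iterates from any positive starting point. For $0<t\le1$ and $\rho>0$, the equation*
$$q'=F\Big(tc^{-1}\sum_kp_k(\rho+tq')\Big)$$
*has a unique solution $q(t,\rho)\ge0$, which is globally attracting and of class $C^1$. Moreover $q(1,\rho)\to q$ as $\rho\downarrow0$.*

*Proof.* (a) By (3), $F'=2\mathbb E\|\mathrm{Cov}(g\mid x)\|_F^2$. For a disc of radius $r$, this is at most $2r^2\mathrm{mmse}\le2r^2/\gamma$, while $F\ge|\mathbb Eg|^2$. Hence $\gamma F'\le F$.

The uniform law is also studied in [14]; we give a direct argument. Its posterior covariance has eigenvalues $h'(y)$ and $h(y)/y$, where $y=2|x|$ and $h=I_1/I_0$ is the ratio of modified Bessel functions. We have $h'=1-h/y-h^2$, and $h''<0$ for small $y>0$. At a first positive zero of $h''$, we would have
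$$h'''=2y^{-2}(h'-h/y)-2h'^2<0,$$
which is impossible. So $h$ is concave, and both eigenvalues decrease in $y$. Since $|x|$ increases stochastically with $\gamma$, the function $F$ is concave. Also $F(0)=0$ and $F'(0)=1$.

(b) Each right-hand side is nondecreasing, bounded by one, and has a strictly decreasing ratio to its argument. At $0+$ this ratio is infinite, except for (5) in case (U), where it is $\|\lambda\|^2/c$. This gives existence, uniqueness and attraction. The derivative at the fixed point is smaller than one, so the implicit function theorem applies. Finally $q(1,\rho)\ge q$, so its limit is a positive solution of (5). □

The disc condition covers perfect calibration. It also covers all pure phase errors bounded by $35^\circ$, since $\tan35^\circ<1/\sqrt2$.

In the *Gaussian model*, the $g_m$ are i.i.d. with law $\nu$ and the $s_k\sim\mathcal{CN}(0,\lambda_kI)$ are independent. We allow side observations $\tilde y_k=\sqrt\rho s_k+z_k$ in standard noise. With $X=\sqrt{N/M}\,\Sigma$, consider the approximate message passing recursion
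$$\begin{aligned}v_k^n&=\alpha_k^n\big(X^HD_ku^n-b_nv_k^{n-1}+\sqrt\rho\,\tilde y_k\big),\\ u^{n+1}&=f_{n+1}\Big(\sum_k\big(D_k^HXv_k^n-c^{-1}\alpha_k^nu^n\big)\Big).\end{aligned}\tag{6}$$
The $\alpha_k^n$ are real, and the $f_n$ are Lipschitz functions acting entrywise.

The scalar counterpart of (6) uses independent variables $g\sim\nu$, $\mathsf s_k\sim\mathcal{CN}(0,\lambda_k)$ and $\mathsf z_k\sim\mathcal{CN}(0,1)$:
$$V_k^n=\alpha_k^n\big((\mathbb E[\bar gU^n]+\rho)\mathsf s_k+\zeta_k^n+\sqrt\rho\,\mathsf z_k\big),$$
$$\mathsf x^{n+1}=c^{-1}\sum_k\mathbb E[\bar{\mathsf s}_kV_k^n]\,g+\xi^{n+1},\qquad U^{n+1}=f_{n+1}(\mathsf x^{n+1}).$$
Here $\zeta_1,\dots,\zeta_K,\xi$ are further independent circular Gaussian sequences, with
$$\mathbb E\zeta_k^n\bar\zeta_k^{n'}=\mathbb EU^n\bar U^{n'},\qquad\mathbb E\xi^{n+1}\bar\xi^{n'+1}=c^{-1}\sum_k\mathbb EV_k^n\bar V_k^{n'} .$$

**Theorem 2 (state evolution, [19, 20]).** *In the Gaussian model, let $v_k^{-1}=0$. Let $(u^0,U^0)$ be either $(\mathbf g,g)$ or $((\mathbb Eg)\mathbf 1,\mathbb Eg)$. Let $b_n=\mathbb E\,\partial f_n(\mathsf x^n)$, where $\partial$ is the Wirtinger derivative. Then the inner products among the $D_k\mathbf g,D_ku^n$, divided by $M$, and among the $s_k,v_k^n$, divided by $N$, converge in probability. The limits are zero for different source indices. For equal indices they are the corresponding moments of $g,U^n$ and of $\mathsf s_k,V_k^n$.*

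**Remark 1.** This is the matrix valued theorem of [20], applied to $[\mathrm{Re}\,W,\mathrm{Im}\,W]$ along subsequences on which the empirical law of the design converges. In recombining real and imaginary parts, the noises become circular and the memory terms containing $\bar\partial f_n$ cancel. The law of $(g,U^n)$ then does not depend on $\phi_m$. Consequently, the Jacobians and covariances linking two sources $k\neq l$ carry the factor $M^{-1}\mathrm{tr}\,D_k^HD_l$ and vanish. As in [12], the finitely many inner products in the signal term are replaced by their limits, at a cost $o_P(\sqrt M)$ per step.

The *Bayes recursion* is (6) with
$$\alpha_k^n=\frac{\lambda_k}{1+\lambda_k(\rho+q_n)},\quad\gamma^{(n)}=c^{-1}\sum_kp_k(\rho+q_n),\quad f_{n+1}=\hat g_{\gamma^{(n)}},\quad q_{n+1}=F(\gamma^{(n)}),$$
and $b_{n+1}=1-q_{n+1}$. Start from $u^0=(\mathbb Eg)\mathbf 1$ and $q_0=|\mathbb Eg|^2$. By induction,
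$$\mathbb E\bar gU^n=\mathbb E|U^n|^2=q_n,\qquad\mathbb E\bar{\mathsf s}_kV_k^n=\mathbb E|V_k^n|^2=p_k(\rho+q_n).\tag{7}$$

**Remark 2.** When $\rho=0$, the Gaussian model also describes deterministic parameters. Our constructions commute with right multiplication of $\Sigma$ by a unitary matrix. We may therefore replace $S$ by $(SS^H)^{1/2}V^H$, with $V$ a Haar isometry. By polar decomposition, this matrix can be coupled within $o_P(\sqrt N)$ of a Gaussian $S$, which changes $\Sigma$ by $o_P(1)$ in norm. In case (U), the constructions also commute with changes of the sensor phases, so we may take the $g_m$ i.i.d. uniform.

**Lemma 4.** *In case (U), let $\beta\ge0$ satisfy $\beta^T\lambda=1$ and $c\|\beta\|^2<1$. Then $H=\sum_kw_kD_k^H\Sigma\Sigma^HD_k$ has an eigenvalue equal to $1+\sum_k\beta_k+o_P(1)$.*

*Proof.* We use a linear recursion started at the truth, a device taken from [21]. Run (6) with $u^0=\mathbf g$, $\rho=0$, $f_n(x)=x$ and $\alpha_k^n=c\beta_k$. Then $U^n=g+\xi^n$ for $n\ge1$, and
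$$\mathbb E|U^n|^2\to\kappa=\frac{1+c\sum_k\beta_k^2\lambda_k}{1-c\|\beta\|^2}.$$
Let $d_n=\mathbb E|U^{n+1}-U^n|^2$. We have $\mathbb E|V_k^{n+1}-V_k^n|^2=c^2\beta_k^2d_n$ and $d_{n+1}=c\|\beta\|^2d_n$, so $d_n\to0$. Substituting in (6), we obtain
$$v_k^n\approx cw_kX^HD_ku^n,\qquad Hu^n\approx\Big(1+\sum_k\beta_k\Big)u^n.\tag{8}$$
The errors, divided by $\sqrt M$, vanish in probability as $N\to\infty$ and then $n\to\infty$. □

**Lemma 5.** *Assume that the design is equidistributed and, in case (U), that $\|\lambda\|^2>c$. For every $n$, one can compute from $(\Sigma,\phi,\lambda)$, in polynomial time, an $N\times K$ isometry $\hat V$ with the following properties.*

*(a) It is unchanged by a simultaneous permutation of the rows of $\Sigma$ and $\phi$, up to a global phase in case (U).*

*(b) If the inputs $\phi_{mk}$ and $\lambda_k$ have deterministic errors $O(\eta)$, then*
$$\big\|M^{-1/2}S\hat V-e^{\mathrm i\chi}\mathrm{diag}\big(p_k(q_n)/c\big)^{1/2}\big\|\le o_\eta(1)+o_P(1).$$
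*Here $\chi$ is a random phase, equal to zero in case (R). The $q_n$ are the iterates of (5) from a point $q_0>0$ which depends continuously on $(\lambda,c)$.*

*Proof.* We orthonormalize the vectors $v_1^n,\dots,v_K^n$ of the Bayes recursion with $\rho=0$. Suppose first that the inputs are exact. In case (R), (b) follows from (7).

In case (U), another starting point is needed. Take $\beta=\lambda/\|\lambda\|^2$, and let $\hat u$ be a top eigenvector of $H$ with $\|\hat u\|^2=\kappa M$. Put $C_l=(I-\mathbf g\mathbf g^H/M)D_l^HB$. The vectors $M^{-1/2}D_l^HD_k\mathbf g$ with $k\ne l$ are asymptotically orthonormal. Hence
$$\limsup\Big\|\sum_l\beta_lC_lC_l^H\Big\|\le\max_{k\ne l}\beta_l\lambda_k\le\tfrac12 .$$
The matrix $Z$ of Lemma 1 differs from $[\sqrt{w_l}D_l^H\Sigma]_l$ by a matrix of rank one. So the second eigenvalue of $H$ stays below $1+\sum_k\beta_k-\epsilon$. By (8), $\hat u$ is then approximated, up to a phase, by the linear iterates of Lemma 4.

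Set $\gamma_0=1/(\kappa-1)$ and $q_0=F(\gamma_0)$. Start the Bayes recursion from
$$u^0=\hat g_{\gamma_0}(\gamma_0\hat u),\qquad v_k^{-1}=cw_kX^HD_k\hat u,\qquad b_0=\gamma_0(1-q_0).$$
Compare it with the recursion made of $n'$ linear steps, one step with $f(x)=\hat g_{\gamma_0}(\gamma_0x)$, and then Bayes steps. Theorem 2 applies to the latter. As $N\to\infty$ and then $n'\to\infty$, the two agree up to a phase in normalized Euclidean norm. Thus (7) holds again.

Finally, there are finitely many Lipschitz steps, their coefficients are continuous in $\lambda$, and $\hat u$ is stable because of the spectral gap. This accounts for the input errors and for the perturbation in Remark 2. Property (a) is clear from the construction. □

The last lemma gives the mutual information. Formulas of this type are known in great generality [13]. We use the area argument of [12].

**Lemma 6.** *In the Gaussian model, under the assumptions of Lemma 3(b), let $Mi_N(t,\rho)$ be the mutual information between $(\mathbf g,S)$ and $(\sqrt tB+W,\tilde y_1,\dots,\tilde y_K)$. For $\rho>0$, $i_N(1,\rho)$ converges to a $C^1$ function with derivative*
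$$c^{-1}\sum_k\big(\lambda_k-p_k(\rho+q(1,\rho))\big).$$

*Proof.* In this proof, write $q=q(t,\rho)$, $p_k=p_k(\rho+tq)$ and $\gamma=tc^{-1}\sum_kp_k$. Let $I_\nu(\gamma)=\int_0^\gamma(1-F)$ be the information of the scalar channel. Define
$$\mathcal I(t,\rho)=I_\nu(\gamma)+(1-q)\Big(\frac tc\sum_k\lambda_k-\gamma\Big)+\frac1c\sum_k\log\big(1+\lambda_k(\rho+tq)\big).$$
This expression is stationary in $(q,\gamma)$, so
$$\partial_t\mathcal I=c^{-1}\sum_k(\lambda_k-qp_k),\qquad\partial_\rho\mathcal I=c^{-1}\sum_k(\lambda_k-p_k).$$

The model with parameter $t$ is the model with $t=1$ and parameters $(t\lambda,\rho/t)$. Estimate $s_k$ and $D_k\mathbf gs_k^H$ by the Bayes recursion. By (7), the resulting errors on $\sqrt NB$ and on $S$, divided by $M$, tend to these two derivatives. The errors are uniformly integrable, since the normalized iterates are bounded by polynomials in $\|X\|$ and $\|\tilde y_k\|/\sqrt N$. Hence (3) gives
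$$\limsup\partial_ti_N\le\partial_t\mathcal I,\qquad\limsup\partial_\rho i_N\le\partial_\rho\mathcal I .$$

Since $i_N(0,\rho)\to\mathcal I(0,\rho)$, integration in $t$ gives $\limsup i_N(1,\rho)\le\mathcal I(1,\rho)$. In the other direction, the chain rule gives $Mi_N(1,\rho')\ge I(S;\tilde y)+I(\mathbf g;\Sigma\mid S)$. Given $S$, the rows are independent scalar channels. Thus
$$\liminf i_N(1,\rho')\ge\mathcal I(0,\rho')+I_\nu\Big(c^{-1}\sum_k\lambda_k\Big).$$
The right side differs from $\mathcal I(1,\rho')$ by a quantity which vanishes as $\rho'\to\infty$. Integrating back from $\rho'$ to $\rho$ gives $\liminf i_N(1,\rho)\ge\mathcal I(1,\rho)$. □

## 4. MAIN RESULTS

We start with the threshold in case (U). For trial angles and weights, define
$$H(\vartheta,\beta)=\sum_{l=1}^K\frac{\beta_l}{1+c\beta_l}\,D(\vartheta_l)^H\Sigma\Sigma^HD(\vartheta_l).$$
A related matrix, built from a subspace projector, appears in [7]. The eigenvalues of $H(\vartheta,\beta)$ have a law which does not depend on the sensor phases.

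Consider a grid of mesh $M^{-2}$ on the pairs $(\vartheta,\beta)$ such that $\vartheta_1=0$, the $\vartheta_l$ are at mutual distances at least $M^{-1/2}$ on the circle, and $c^{-1/2}\ge\beta_1\ge\dots\ge\beta_K\ge0$. Let $(\tilde\theta,\tilde\beta)$ minimize $\|\beta\|$ on this grid, subject to
$$\|H(\vartheta,\beta)\|\ge1+\sum_l\beta_l .\tag{9}$$
Put $\tilde\lambda=\tilde\beta/\|\tilde\beta\|^2$. Here and below, a step which is undefined returns a fixed default value.

**Theorem 3 (threshold).** *Consider case (U).*

*(a) If $\sum_k\lambda_k^2>c$, then $M(\tilde\theta-\theta)\to0$ and $\tilde\lambda\to\lambda$ in probability. This remains true if $\theta$ depends on $N$ and converges to distinct angles in $(-\pi,\pi)$.*

*(b) If $\sum_k\lambda_k^2<c$, there is a constant $C$ such that, for every estimator, every $k\ge2$ and every $r>0$,*
$$\limsup_{N\to\infty}\int\inf_{G,S}\mathbb P\big(|\hat\theta_k-\theta_k|\le r\big)\,d\theta\le C\sqrt r ,$$
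*where the free angles are integrated uniformly. In particular, no estimator of $\theta_k$ is consistent, uniformly in $(G,S)$, on a set of angles of positive measure.*

*Proof.* (a) Let $\beta^*=\lambda/\|\lambda\|^2$. Take $\beta=(1+\epsilon)\beta^*$, with $\epsilon>0$ so small that $c\|\beta\|^2<1$. In the notation (2), there is $\mu>1$ with $\beta(\mu)^T\lambda=1$, and $H(\theta,\beta)=\mu H(\theta,\beta(\mu))$. By Lemma 4, $H(\theta,\beta)$ has an eigenvalue tending to $x(\mu)>x(1)$. A neighbouring grid point therefore satisfies (9) with probability tending to one. Since $\epsilon$ is arbitrary, $\|\tilde\beta\|\le\|\beta^*\|+\epsilon'_N$ with probability tending to one, for some $\epsilon_N'\to0$.

Now fix $\epsilon>0$, and consider the grid points such that
$$\|\beta\|\le\|\beta^*\|+\epsilon'_N,\qquad M\|\vartheta-\theta\|+\|\beta-\beta^*\|\ge\epsilon .$$
Along any sequence of such points, Lemma 2 gives $\limsup\|Q(\vartheta,\beta)\|<1$. With $C_l=D(\vartheta_l)^HB$, we have
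$$\sum_l\beta_lC_lC_l^H=GQ(\vartheta,\beta)G^H+o(1).$$
By Lemma 1 and a subsequence argument, for large $N$ each of these points satisfies (9) with probability at most $e^{-\sqrt N}$. The grid has polynomial size, so a union bound concludes.

(b) We use the second moment method, as in [22]. Let $P_\theta$ be the law of $\Sigma$ in the Gaussian model conditioned on $S\in\mathcal S_N$. Let $L_\theta$ be its density with respect to the law $P_*$ of pure noise. With an independent copy $(G',S')$,
$$\mathbb E_*L_\theta^2=\mathbb E\exp\big(2\,\mathrm{Re}\,\mathrm{tr}\,S^HA^HG^HG'AS'\big).$$
Remove the conditioning of $S'$, at the cost of a factor $1+o(1)$, and integrate over $S'$. As $SS^H\preceq(1+o(1))N\Lambda$, we obtain
$$\mathbb E_*L_\theta^2\le(1+o(1))\,\mathbb E\exp(\varepsilon^HT\varepsilon),\qquad T=(c^{-1}+o(1))\,Q(\theta,\lambda),$$
where the $\varepsilon_m=\bar g_mg_m'$ are i.i.d. uniform phases. By Lemma 2, $\limsup\|T\|\le\|\lambda\|^2/c<1$. Let $z$ be a standard complex Gaussian vector. The inequality $I_0(2y)\le e^{y^2}$ gives
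$$\mathbb Ee^{\varepsilon^HT\varepsilon}=\mathbb Ee^{2\mathrm{Re}\,z^HT^{1/2}\varepsilon}\le\mathbb Ee^{z^HTz}=\det(I-T)^{-1}.$$
Thus $\limsup\mathbb E_*L_\theta^2\le(1-\|\lambda\|^2/c)^{-K^2}$ whenever the angles are distinct.

For $E_\theta=\{|\hat\theta_k-\theta_k|\le r\}$, we have $P_\theta(E_\theta)^2\le\mathbb E_*L_\theta^2\,P_*(E_\theta)$ and $\int P_*(E_\theta)\,d\theta\le r/\pi$. The set of $\theta$ on which the second moment exceeds twice its asymptotic bound has vanishing measure. Jensen's inequality on the complement proves (b). □

From now on, we assume either case (R), or case (U) with $\|\lambda\|^2>c$. Let $q$ be the positive solution of (5), and put
$$\gamma_k=p_k(q)/c,\qquad\gamma=\sum_k\gamma_k,\qquad\Gamma=\mathrm{diag}(\gamma_k).$$
Each sensor will turn out to behave as the $K$-dimensional channel
$$r=g\,\Gamma^{1/2}e(\phi)+z,\qquad g\sim\nu,\quad z\sim\mathcal{CN}(0,I_K).\tag{10}$$
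Its score for $\phi$ is $\psi(e(-\phi)\odot r)$, where
$$\psi_k(r)=2\sqrt{\gamma_k}\,\mathrm{Im}\Big\{r_k\,\overline{\hat g_\gamma\big(\textstyle\sum_l\sqrt{\gamma_l}\,r_l\big)}\Big\}.$$
Decomposing $r$ along $(\sqrt{\gamma_k})_k$ and its orthogonal complement gives the Fisher information
$$J_{kl}=2q\Big(\gamma_k\delta_{kl}-\frac{\gamma_k\gamma_l}\gamma\Big)+j(\gamma)\frac{\gamma_k\gamma_l}{\gamma^2}.$$
The number $j(\gamma)$ is the information about a common rotation. It is zero in case (U). It is positive in case (R), since a law with nonzero mean is not rotation invariant.

We restrict $\psi$ and $J$ to the free coordinates. A rank one inversion gives
$$\Omega:=12J^{-1}=\mathrm{diag}(\omega_k^2)+\omega_0\mathbf 1\mathbf 1^T,\qquad\omega_k^2=\frac{6c\,(1+q\lambda_k)}{q^2\lambda_k^2},\tag{11}$$
where $\omega_0=\omega_1^2$ in case (U), and $\omega_0=12/j(\gamma)-6/(q\gamma)$ in case (R).

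For a unit vector $d$ on the free coordinates, define the local minimax risk
$$\mathfrak R_N(R)=\inf_{\hat\theta}\ \sup\ \mathbb E\min\big\{M^3(d^T(\hat\theta-\vartheta))^2,\ 4R^2\big\}.$$
The infimum is over all estimators. The supremum is over the true angles $\vartheta$ with $\|\vartheta-\theta\|\le RM^{-3/2}$, over $S\in\mathcal S_N$ and, in case (U), over $G$.

**Theorem 4 (lower bound).** *In case (R), and in case (U) with $\sum_k\lambda_k^2>c$, for all distinct angles $\theta$,*
$$\liminf_{R\to\infty}\ \liminf_{N\to\infty}\ \mathfrak R_N(R)\ge d^T\Omega d .$$

*Proof.* **Step 1: reduction to a Fisher information.** Let $d'=J^{-1}d$, with $d_1'=0$ in case (U). Consider the Gaussian model with angles $\theta+hM^{-3/2}d'$, where $|h|\le R'=R/\|d'\|$. Constant phases can be absorbed in $S$. This model is therefore the one with design
$$\phi_m(h)=m\theta+hM^{-1/2}\tau_md' .$$
We shall prove that its Fisher information $\mathcal J_N(h)$ satisfies
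$$\limsup_N\sup_{|h|\le R'}\mathcal J_N(h)\le d'^TJd'/12 .\tag{12}$$

This suffices. The quantity to be estimated is $h\,d^Td'\in[-R,R]$. After clipping an estimator to this interval, its squared error is at most the truncated loss. The loss is bounded and $\mathbb P(S\in\mathcal S_N)\to1$. The van Trees inequality [23], with a squared cosine prior, then gives
$$\liminf_N\mathfrak R_N(R)\ge\frac{(d^Td')^2}{d'^TJd'/12+\pi^2/R'^2},$$
which tends to $d^T\Omega d$ as $R\to\infty$.

**Step 2: an exchangeable experiment.** Fix small $\rho,\delta>0$. The pairs $(m/M,m\theta)$ are equidistributed for the product of Lebesgue measure and Haar measure on the closure of $\mathbb Z\theta$. Partition the torus into finitely many boxes of side at most $\delta/(2K)$, with Haar-null boundaries. Call *cells* the corresponding sets of sensors, and let $\phi_m^\circ$ be the centre of the box containing $m\theta$. Every cell $\mathcal C$ satisfies
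$$\sum_{m\in\mathcal C}\tau_m=o(M).\tag{13}$$

For real $h_1,\dots,h_M$, put $\mu_{mk}=M^{-1/2}g_me^{\mathrm i(\phi^\circ_{mk}+h_md_k')}s_k^H$. In the *enlarged experiment*, sensor $m$ observes, in independent standard noises,
$$y_m'=(1-\delta)^{-1/2}\sum_k\mu_{mk}+z_m',\qquad y_{mk}''=\sqrt\delta\,\mu_{mk}+z_{mk}''\quad(k\le K).$$
We also reveal side observations of $S$ at a level $\rho_N\in[\rho,\rho+N^{-1/2}]$, to be chosen in Step 3.

If $|\phi_{mk}-\phi^\circ_{mk}|\le\delta/K$ for all $k$, the row
$$\sqrt{1-\delta}\,y_m'+\delta^{-1/2}\sum_k\big(e^{\mathrm i(\phi_{mk}-\phi_{mk}^\circ)}-1\big)y_{mk}''$$
has noise variance at most one. After adding noise, it is a row of $\sqrt N\Sigma$ with phases $\phi_m+h_md'$. This operation does not depend on $h_m$, and for large $N$ it applies to every $\phi_m=\phi_m(h)$. Let $\xi_m$ be the score of the enlarged experiment for $h_m$, at $h_1=\dots=h_M=0$. Processing cannot increase Fisher information, so
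$$\sup_h\mathcal J_N(h)\le M^{-1}\mathbb E\Big(\sum_m\tau_m\xi_m\Big)^2 .$$

Let $\bar\tau_m$ be the average of $\tau$ over the cell of $m$. The $\xi_m$ are conditional expectations of the scores given $(\mathbf g,S)$, which are orthogonal and have bounded variances. Hence, by (13),
$$\mathbb E\Big(\sum_m\bar\tau_m\xi_m\Big)^2\le C\sum_m\bar\tau_m^2=o(M).$$
The law of $(\xi_m)$ is invariant under permutations within cells. In $\sum_m(\tau_m-\bar\tau_m)\xi_m$, different cells are therefore uncorrelated. A cell of size $n\ge2$ has variance at most $\frac n{n-1}\sum_{m\in\mathcal C}(\tau_m-\bar\tau_m)^2\,\mathbb E\xi_m^2$. It follows that
$$\limsup_N\sup_h\mathcal J_N(h)\le\tfrac1{12}\limsup_N\max_m\mathbb E\xi_m^2 .\tag{14}$$

**Step 3: the posterior law of the waveforms.** Fix $m$. Let $\mathcal F$ consist of all the enlarged data except those of sensor $m$, and put $\hat S=\mathbb E[S\mid\mathcal F]$. By (3), the integral of $\mathbb E\|\mathrm{Cov}(S\mid\mathcal F)\|_F^2$ over the side information level is $O(N)$. This quantity depends on $m$ only through its cell. We can thus choose $\rho_N$ so that it is $O(N^{3/2})$ for all $m$. Two independent posterior samples $S^1,S^2$ then satisfy
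$$\mathbb E\big\|M^{-1}(S^1-\hat S)(S^2-\hat S)^H\big\|_F^2\to0.\tag{15}$$

Pad the original experiment with pure noise. Its mean then differs from that of the enlarged one by $O(\sqrt{\delta M})$ in $L^2$. By (4), their mutual informations differ by $O(M\sqrt\delta)$. Mutual information is concave in the side information level. Take a difference quotient with step $\delta^{1/4}$ and apply Lemma 6. Since removing a sensor increases the error, we get
$$M^{-1}\mathbb E\|S-\hat S\|_F^2\ge c^{-1}\sum_k\big(\lambda_k-p_k(\rho+q(1,\rho))\big)-o_\delta(1)-o(1).$$

On the other hand, the original experiment without sensor $m$ can be simulated from $\mathcal F$, with side information level $\rho$. On it, the Bayes recursion approaches the leading term of this bound. By Pythagoras' theorem, its output is close to $\hat S$ in normalized $L^2$ norm. Then (7) and Lemma 3(b) give
$$\mathbb E\|M^{-1}\hat S\hat S^H-\Gamma\|\le o_\rho(1)+o_\delta(1)+o(1),\tag{16}$$
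where $\delta\to0$ before $\rho\to0$.

**Step 4: a single sensor.** With $h=h_m$, the data of sensor $m$ can be written as
$$y=g_m\,e(\phi_m^\circ+hd')^T\mathcal L(S)+z .$$
The map $\mathcal L$ is linear, and $\mathcal L(S)\mathcal L(S')^H=(1-\delta)^{-1}T+\delta\,\mathrm{diag}(T)$ with $T=M^{-1}SS'^H$. Let $P_h$ be the joint law of $\mathcal F$ and $y$. Let $\hat P_h$ be this law when $\hat S$ replaces $S$ in $y$.

We first show that $\|P_h-\hat P_h\|_1\to0$ for each $h$. Condition on $\mathcal F$ and $g_m$, and put $\Delta(S)=g_me(\phi_m^\circ+hd')^T\mathcal L(S-\hat S)$. For large $C$, the event $\|\Delta(S)\|\le C$ has probability tending to one. Restrict the mixture over $S$ to this event. Its density with respect to $\hat P_h$ has conditional second moment
$$\mathbb E\big[1_{\|\Delta(S^1)\|\le C}\,1_{\|\Delta(S^2)\|\le C}\,e^{2\mathrm{Re}\langle\Delta(S^1),\Delta(S^2)\rangle}\mid\mathcal F,g_m\big].$$
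This tends to one by (15), and so does the mean of the density. The claim follows.

A Gaussian density with mean $\mu(h)$ has a second derivative in $h$ of $L^1$ norm at most $C(\|\dot\mu\|^2+\|\ddot\mu\|)$. Hence $\|P_h-P_0-h\dot P_0\|_1\le Ch^2$ uniformly in $N$, and likewise for $\hat P_h$. Letting $N\to\infty$ and then $h\to0$, we obtain $\|\dot P_0-\dot{\hat P}_0\|_1\to0$.

Let $\xi^{(b)}$ be $\xi_m$ clipped to $[-b,b]$, and let $\hat{\mathcal J}$ be the Fisher information of $\hat P_h$ at zero. The fourth moment of $\xi_m$ is bounded, so
$$\mathbb E\xi_m^2\le2\int\xi^{(b)}d\dot P_0-\int(\xi^{(b)})^2dP_0+\frac C{b^2}\le\hat{\mathcal J}+\frac C{b^2}+o(1).$$
The last inequality follows by replacing $P$ with $\hat P$ and completing the square.

Under $\hat P_h$ and given $\mathcal F$, the observation reduces to (10), with $\Gamma$ replaced by the transpose of $\mathcal L(\hat S)\mathcal L(\hat S)^H$. The information of that channel is continuous in this matrix, uniformly in $\phi_m^\circ$, and is bounded by a multiple of its norm. By (16),
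$$\hat{\mathcal J}\le d'^TJd'+o_\rho(1)+o_\delta(1)+o(1).$$
Let $N\to\infty$, $b\to\infty$, $\delta\to0$ and $\rho\to0$, in this order. With (14), this proves (12). □

We now construct the estimator. It uses a discretized pilot and sample splitting, as in semiparametric statistics [24]. The usual analysis of these devices does not apply, because the nuisance $S$ is not consistently estimated. The tuning parameters are a large integer $L$ and a small $\eta>0$.

1. **Pilot.** In case (U), use $(\tilde\theta,\tilde\lambda)$ from Theorem 3. In case (R), maximize $(\|\Sigma^Ha(\omega)\|^2-1)/|\mathbb Eg|^2$ successively $K$ times on a grid of mesh $M^{-2}$, excluding the $M^{-1/2}$-neighbourhoods of earlier maximizers. The maximizers are the $\tilde\theta_k$ and the maxima are the $\tilde\lambda_k$.

2. **Rounding.** Round $\tilde\lambda$ and the free coordinates of $M\tilde\theta$ to a lattice of mesh $\eta$ with an independent uniform shift. This gives $\lambda^\circ$ and $M\theta^\circ$. Round each $m\theta^\circ$ to a point $\phi_m^\circ$ of a fixed lattice of the torus, of mesh at most $\eta$.

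3. **Waveforms.** Split the sensors into the $L$ residue classes modulo $L$, called folds. For fold $\ell$, compute $\hat V_\ell$ by Lemma 5 from the other sensors, with $n=L$, phases $\phi^\circ_m$, and parameters $(1-1/L)\lambda^\circ$ and $(1-1/L)c$. For $m$ in fold $\ell$, let $r_m^T$ be row $m$ of $\sqrt N\Sigma\hat V_\ell$.

4. **Scoring.** Compute $\psi$ and $J$ from $\lambda^\circ$. Starting from $\theta^\circ$, iterate $M$ times
$$\vartheta\leftarrow\vartheta+\frac{12}MJ^{-1}\Psi(\vartheta),\qquad\Psi(\vartheta)=\frac1M\sum_m\tau_m\,\psi\big(e(-m\vartheta)\odot r_m\big).$$
The result is $\hat\theta_{L,\eta}$.

For fixed $K$, $L$ and $\eta$, the number of operations is polynomial in $M$.

Call $\theta$ *Diophantine* if there are $C>0$ and $p\ge1$ such that $\mathrm{dist}(n^T\theta,2\pi\mathbb Z)\ge C\|n\|^{-p}$ for every nonzero integer vector $n$ on the free coordinates. By the Borel–Cantelli lemma, almost every $\theta$ is Diophantine. Let $d_{\mathrm{BL}}$ be the bounded Lipschitz distance between laws.

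**Theorem 5 (CLT and optimality).** *Assume case (R), or case (U) with $\sum_k\lambda_k^2>c$, and let $\theta$ be Diophantine. For every $R$, with the same supremum as in $\mathfrak R_N(R)$,*
$$\lim_{L\to\infty}\ \limsup_{\eta\to0}\ \limsup_{N\to\infty}\ \sup\ d_{\mathrm{BL}}\Big(M^{3/2}(\hat\theta_{L,\eta}-\vartheta),\ \mathcal N(0,\Omega)\Big)=0.$$
*Consequently,*
$$\lim_{R\to\infty}\liminf_{N\to\infty}\mathfrak R_N(R)=\lim_{R\to\infty}\limsup_{N\to\infty}\mathfrak R_N(R)=d^T\Omega d .$$

*Proof.* Let $\theta_N=\theta+O(M^{-3/2})$ be the true angles. In case (U), the estimator is invariant under changes of the sensor phases. So in both cases we may take the $g_m$ i.i.d. with law $\nu$. The matrix $S$ is deterministic, and the rows of $\Sigma$ are independent. Terms $o_\eta(1)$ are understood with $L$ fixed.

**Step 1: the first three stages.** In case (R), Hoeffding's inequality and Gaussian tail bounds show that the pilot criterion equals
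$$\sum_k\lambda_k|a(\omega)^Ha(\theta_{N,k})|^2+o_P(1),$$
uniformly on the grid. Thus, in both cases, $M(\tilde\theta-\theta_N)\to0$ and $\tilde\lambda\to\lambda$ in probability. Because of the random shift, the rounded pilot equals the rounded truth with probability tending to one. We may therefore treat $(\theta^\circ,\lambda^\circ)$ as deterministic, with
$$M\|\theta^\circ-\theta_N\|_\infty\le\eta,\qquad\|\lambda^\circ-\lambda\|_\infty\le\eta,\qquad\|\phi_m^\circ-m\theta_N\|_\infty\le2\eta .$$
By Weyl's criterion, $(m/M,m\theta_N)$ and $(m/M,m\theta^\circ)$ are equidistributed on each fold.

Let $\mathcal F_\ell$ be generated by the rows outside fold $\ell$. For $m$ in this fold,
$$r_m=g_mT_\ell\,e(m\theta_N)+z_m,\qquad T_\ell=M^{-1/2}(S\hat V_\ell)^T .$$
Given $\mathcal F_\ell$, the pairs $(g_m,z_m)$ are i.i.d., distributed as in (10). The matrix $T_\ell$ is bounded. The iteration (5) is monotone, so its convergence is locally uniform in the parameters. Lemma 5 then gives
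$$\|T_\ell-e^{\mathrm i\chi_\ell}\Gamma^{1/2}\|\le o_L(1)+o_\eta(1)+o_P(1).\tag{17}$$
The phase $\chi_\ell$ occurs only in case (U), where $\psi$ is invariant under a common rotation.

**Step 2: the bias.** Put $\psi_m=\psi(e(-m\theta_N)\odot r_m)$ and
$$\Xi_\ell=M^{-1/2}\sum_{m\in\text{fold }\ell}\tau_m\psi_m,\qquad\text{so that}\qquad\sqrt M\,\Psi(\theta_N)=\sum_\ell\Xi_\ell .$$
The function $\psi$ and its derivatives grow at most linearly. Hence $\mathbb E[\psi_m\mid\mathcal F_\ell]$ is a smooth periodic function of $m\theta_N$. Its Fourier coefficients decay faster than any power, uniformly over bounded $T_\ell$.

The zero frequency contributes $O(1)$ to the weighted sum, because the $\tau_m$ sum to $O(1)$ over a fold. For $0<\|n\|\le M^{1/(2p)}$, the Diophantine condition and summation by parts give
$$\Big|\sum_{m\in\text{fold }\ell}\tau_me^{\mathrm imn^T\theta_N}\Big|\le C_L\|n\|^p .$$
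Larger frequencies are negligible. Thus $\mathbb E[\Xi_\ell\mid\mathcal F_\ell]=O(M^{-1/2})$.

**Step 3: asymptotic independence of the folds.** Call cells the level sets of $m\mapsto\phi_m^\circ$. Let $\pi_\phi$ be the density of a row of $\sqrt N\Sigma$ with phases $\phi$. For a cell with value $\phi^\circ$, let $\underline\pi$ be the infimum of $\pi_\phi$ over $\|\phi-\phi^\circ\|_\infty\le2\eta$.

Given $g_m$, the corresponding Gaussian means differ by $O(\eta)$ and lie in the row space of $S$. Their density ratios are at least $\exp(-C\eta(1+\|z\|))$, where $z$ is the $K$-dimensional projection of the noise on that space. Hence $\int\underline\pi\ge1-\delta$ for some $\delta=o_\eta(1)$. We can therefore attach independent labels to the rows as follows: a row is *regular* with probability $1-\delta$, and a regular row has density $\underline\pi/\int\underline\pi$. The regular rows of a cell are exactly i.i.d.

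Put $\psi_m^\circ=\psi(e(-\phi_m^\circ)\odot r_m)$. Let $\bar\tau_m$ be the average of $\tau$ over the regular rows in the cell and fold of $m$. By equidistribution, $\max_m|\bar\tau_m|\to0$ in probability. Define
$$\Xi_\ell^\circ=M^{-1/2}\sum_{m\in\text{fold }\ell,\ m\text{ regular}}(\tau_m-\bar\tau_m)\,\psi_m^\circ .$$
This sum is unchanged if each $\psi_m^\circ$ is centred at its conditional mean given $\mathcal F_\ell$ and regularity. After centring, dropping $\bar\tau_m$ costs $o_P(1)$. Moreover, given $\mathcal F_\ell$, the vectors
$$\psi_m-\mathbb E[\psi_m\mid\mathcal F_\ell]-1_{m\text{ regular}}\big(\psi_m^\circ-\mathbb E[\psi_m^\circ\mid\mathcal F_\ell,\ m\text{ regular}]\big)$$
are independent and centred. Their variances are $o_\eta(1)$, since fourth moments are bounded. With Step 2, this shows that $\Xi_\ell-\Xi_\ell^\circ$ is $o_\eta(1)$ in $L^2$, up to a term $o_P(1)$.

Let $\mathcal G_\ell$ be generated by $\mathcal F_\ell$, the labels, the irregular rows, and the unordered set of regular rows in each cell of fold $\ell$. By Lemma 5(a), every $\Xi_{\ell'}$ with $\ell'\ne\ell$ is $\mathcal G_\ell$-measurable. Given $\mathcal G_\ell$, the regular rows of the different cells are in independent uniformly random orders.

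We apply the combinatorial central limit theorem [25] in each cell. The weights are bounded, their empirical variance tends to $1/12$, and $\max_m\|\psi_m^\circ\|^2=o_P(M)$. By (17), the empirical covariance of the $\psi_m^\circ$ is $J+o_L(1)+o_\eta(1)+o_P(1)$. For each real vector $t$, it follows that
$$\mathbb E\Big|\mathbb E\big[e^{\mathrm it^T\Xi_\ell}\mid\mathcal G_\ell\big]-e^{-t^TJt/(24L)}\Big|\le\frac{o_L(1)}L+o_\eta(1)+o(1).$$
Removing the folds one at a time gives
$$\Big|\mathbb E\,e^{\mathrm it^T\sqrt M\Psi(\theta_N)}-e^{-t^TJt/24}\Big|\le o_L(1)+L\,o_\eta(1)+o(1).$$
So $\sqrt M\Psi(\theta_N)$ tends in law to $\mathcal N(0,J/12)$, in the stated order of limits.

**Step 4: the scoring iteration.** In channel (10), the expected derivative of the score is $-J$. Also $M^{-1}\sum_m\tau_m\,m/M\to1/12$. Combine (17) with the growth bounds on the derivatives of $\psi$ and the law of large numbers in each fold. Uniformly on the ball $M\|\vartheta-\theta_N\|\le2\sqrt K\eta$, we get
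$$\big\|M^{-1}\nabla\Psi(\vartheta)+J/12\big\|\le o_L(1)+o_\eta(1)+o_P(1).$$
On this ball, the scoring map thus has Lipschitz constant $o_L(1)+o_\eta(1)+o_P(1)$. It moves the centre by $O_P(M^{-3/2})$. With probability tending to one, it is a contraction of the ball, which contains $\theta^\circ$. Its iterates converge geometrically, and
$$\big\|M^{3/2}(\hat\theta_{L,\eta}-\theta_N)-12J^{-1}\sqrt M\Psi(\theta_N)\big\|\le\big(o_L(1)+o_\eta(1)\big)\|\sqrt M\Psi(\theta_N)\|+o_P(1).$$
With Step 3, this proves the first assertion. The loss in $\mathfrak R_N(R)$ is bounded and Lipschitz, so $\limsup_N\mathfrak R_N(R)\le d^T\Omega d$. Theorem 4 gives the reverse inequality as $R\to\infty$. □

## 5. DISCUSSION

Theorem 3 shows that the sources cooperate to calibrate the array. The required number of snapshots is $M/\sum_k\lambda_k^2$ to first order, whereas the separation condition asks for $M/\lambda_K^2$. If $\lambda_1^2<c<\sum_k\lambda_k^2$, no eigenvalue of $\Sigma\Sigma^H$ leaves the Marčenko–Pastur bulk, yet all the spacings can be recovered. For five sources of nearly equal power, the threshold lies about $3.5$ dB below the separation condition. In case (R) there is no such threshold.

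For a calibrated array, $\nu=\delta_1$ gives $q=1$, $j(\gamma)=2\gamma$ and $\omega_0=0$. Formula (11) becomes $6c(1+\lambda_k)/\lambda_k^2$, which is the usual stochastic Cramér–Rao bound. With the same normalization, spike MUSIC has variance $6c(1+\lambda_k)/(\lambda_k^2-c)$ [2, 3].

With unknown phases, the spacing $\theta_k-\theta_1$ has optimal variance $\omega_k^2+\omega_1^2$. This is the calibrated value with $\lambda$ replaced by $q\lambda$. It stays bounded as $\lambda_K\downarrow\sqrt c$, while the variance of spike MUSIC diverges. Near that point, optimal processing of an array with unknown phases estimates $\theta_K-\theta_1$ more accurately than spike MUSIC on a calibrated array.

Several cases are not covered: closely spaced or correlated sources, arbitrary deterministic gain moduli, and the critical case $\sum_k\lambda_k^2=c$. The lower bound holds for all distinct angles, but we have shown it to be sharp only for Diophantine ones. Finally, the pilot search in case (U) has $M^{O(K)}$ points, so a faster pilot would be needed in practice for more than a few sources.
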